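\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\im}{im}

\title{Opportunistic Exact Repair of MDS Codes within a Logarithmic Factor of the Cut-Set Bound on Every Bidirectional Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An opportunistic storage system chooses its helpers after a node fails, when the state of the network is known. Functional repair can then meet the cut-set bound on repair time. We ask how close a single exact-repair code can come on all networks at once. We study the repair of one node of an $(n,k)$ maximum distance separable (MDS) code, in the limit of many stripes, over bidirectional networks, where each link has the same capacity in both directions. Let $r=n-k$. We show that an explicit code of Ye and Barg can be repaired within a factor $O(\log r)$ of the cut-set bound on every such network, whatever its size, topology and capacities. For $k\ge r\log_2 r$, this is optimal up to a factor $O(\log\log r)$ among linear codes with linear repair in any fixed characteristic. On trees the same code is within a factor $2$. For $k\ge r^{3/2}$, no linear scheme guarantees less than $2-3/\sqrt r$ on trees, and neither does any nonlinear scheme in which data flows only toward the replacement node. We also bound the resulting mean time to data loss under serial repair and rare failures.
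\end{abstract}

\section{Introduction}

An erasure-coded file stays in a storage system for years, and the network around it keeps changing. Links become congested, servers move, and peers come and go. The code is fixed when the file is written, but a lost share must be rebuilt over whatever network exists when it is lost. The time this takes governs the reliability of the system.

Dimakis \emph{et al.} \cite{Dimakis} showed that extra helpers speed up repair. If any $k$ of the $n$ shares determine the file and storage is minimal, each of $d$ helpers needs to send only a fraction $1/(d-k+1)$ of a share. Under functional repair, the new share may differ from the lost one. Under exact repair it must be identical, which keeps the code fixed and lets it remain systematic. Exact repair meets the same bound for all $d$ at once, asymptotically by Cadambe \emph{et al.} \cite{Cadambe} and with equality by Ye and Barg \cite{YeBarg}.

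Aggarwal, Tian, Vaishampayan and Chen \cite{ATVC} proposed opportunistic repair, in which the system probes the network before it selects helpers. For functional repair over direct links, they found the storage level up to which this flexibility is free. They also showed that it multiplies the mean time to data loss (MTTDL) by $(n-k)!$. They left open both general exact-repair constructions and other network topologies.

For functional repair at minimum storage, network coding meets the cut constraints of multi-hop networks \cite{Gerami}, and repair time under unequal capacities is studied in \cite{Wang}. For exact repair, optimal codes are known for a rack partition that is fixed in advance \cite{Hou,ChenBarg}. The closest work to ours is that of Patra and Barg \cite{PB1,PB2}, who reduce the total traffic of exact repair on a graph by combining data at intermediate nodes and by unequal downloads. These results do not say how close a code chosen without knowledge of the network can come to the best repair time.

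We answer this question at minimum storage for bidirectional networks. Put $r=n-k$. One code is within a factor $O(\log r)$ of the cut-set bound on all of them, with a constant that does not depend on $k$ or on the network. Conversely, for $k\ge r\log_2r$, every linear code of a fixed characteristic loses a factor $\Omega(\log r/\log\log r)$ on some network under linear repair. For trees we obtain the factor $2$ and show that it is asymptotically tight. For comparison, extra helpers can speed up repair by a factor $r$.

The upper bounds come from mixing several helper sets so that every cut is respected within a factor $2$. We route this mixture by R\"acke's reduction from congestion to distances \cite{Racke} and the random partitions of Fakcharoenphol, Rao and Talwar \cite{FRT}. Applied directly, these tools lose the logarithm of the number of vertices. To obtain $\log r$, we partition only locally, in the spirit of \cite{ABN}, and join the pieces by a backbone, as in connected facility location \cite{SwamyKumar}.

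The network in our logarithmic converse is an expander with weak links to the replacement node. Goyal, Olver and Shepherd \cite{GOS} used this shape to prove a logarithmic gap for routing. Routing bounds do not carry over to codes, since coding can beat routing even in undirected networks \cite{ZLL}. We instead replace the two sides of a cut by subspaces and tensor them with the code. Prices on pairs of vertices are used in \cite{CutGap} to bound coding rates for multiple unicast, and tensor products are used in \cite{Berczi} to derive rank inequalities. The extra difficulty in repair is that the designer chooses both the code and the parity checks that the network computes.

Section II sets up the model and Section III states the results. Section IV treats the MTTDL, Section V works through an example, and Section VI lists what remains open. The theorems are proved in the appendices.

\section{Background and System Model}

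\subsection{Distributed Storage Systems}

An $(n,k)$ MDS code $\C$ stores shares $X_1,\dots,X_n$ from an alphabet $\Sigma$, and any values of any $k$ shares extend to exactly one codeword. We assume $r=n-k\ge2$. A long file is stored as many independent codewords, called stripes.

The code is linear if $\Sigma=\F^\ell$ for a finite field $\F$ and the codewords are the solutions of $\sum_jP_jX_j=0$, where each $P_j$ is an $r\ell\times\ell$ matrix. Let $V=\F^{r\ell}$ and $V_j=\im P_j$. The MDS property says that $V$ is the direct sum of any $r$ of the spaces $V_j$.

We call a linear MDS code \emph{flexible} if, for every $s\in\{1,\dots,r\}$, every share can be rebuilt from any $k-1+s$ other nodes, each sending $\ell/s$ linear combinations of its own symbols. Ye and Barg \cite{YeBarg} construct flexible codes in every characteristic. Let $b=\operatorname{lcm}(1,\dots,r)$, index the $\ell=b^n$ symbols of a share by $a\in\{1,\dots,b\}^n$, take $nb$ distinct field elements $\xi_{j,u}$, and impose
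\[
\sum_{j=1}^n\xi_{j,a_j}^{\,t}X_{j,a}=0\qquad\text{for all $a$ and all }0\le t<r .
\]
To repair node $i$, split the values of $a_i$ into groups of size $s$ and add the checks within each group. The $s$ lost symbols and the $n-1$ helper sums form a generalized Reed--Solomon codeword of dimension $k-1+s$. Any $k-1+s$ of the sums therefore determine the lost symbols.

\subsection{Motivating Example in a Star Network}

Let every helper have a direct link to the replacement node. Suppose that the $r$ slowest links carry $1/r,1/(r-1),\dots,1$ shares per unit time, and that the others carry one share per unit time. The rule in \cite{ATVC} picks the best single value of $d=k-1+s$. Among the best $d$ links the slowest has capacity $1/s$, and it must carry $1/s$ of a share. Every $d$ thus gives repair time $1$.

Now let $\eta=1+1/2+\dots+1/r$, and repair a fraction $1/(s\eta)$ of the stripes with $d=k-1+s$ helpers. The link of capacity $1/a$ carries $\sum_{s\ge a}1/(s^2\eta)\le2/(a\eta)$ shares. The time falls to at most $2/\eta$. A good scheme must therefore use different helper sets on different stripes.

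\subsection{Opportunistic Repair over a Network}

A \emph{bidirectional network} $\N$ for a failed node is a finite undirected graph. Its vertices are the $n-1$ helpers, the replacement node $o$, and any number of relays. An edge $uv$ has capacity $c(uv)$ in each direction, measured in shares per unit time. A helper that is unavailable is an isolated vertex.

A repair protocol works on any number of stripes and may depend on $\N$. It is a finite sequence of transmissions along edges, each computed from what the sender stores and has received. At the end, $o$ outputs the lost shares. The protocol takes time at most $\tau$ if each edge carries at most $\tau c(uv)$ shares per stripe in each direction; latency is ignored. It is \emph{linear} if all operations are linear over the prime field. For a linear code, $\tau(\C,\N)$ denotes the infimum of the time over all linear protocols.

Let $c(\partial U)$ be the total capacity of the edges leaving a vertex set $U$. For a set $S$ of helpers, define
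\[
f(S)=\min\{c(\partial U):S\subseteq U,\ o\notin U\},\qquad F=\min_{|S|=r}f(S).
\]
We consider only networks with $F>0$. If $|S|=r$, there are $k-1$ helpers outside $S$, and the new share must be independent of their shares. A full share must therefore cross every cut between $S$ and $o$. This gives the \emph{cut-set bound} $\tau\ge1/F$, for both exact and functional repair. Functional repair approaches it by network coding over large fields \cite{Dimakis,Gerami}, after unrolling any cycles in time; our proofs do not use this fact. We call $F\cdot\tau(\C,\N)$ the \emph{loss} of $\C$ on $\N$.

\section{Results on Opportunistic Exact Repair}

The first theorem shows that the code can be chosen with no knowledge of the network.

\begin{theorem}\label{thm:upper}
A flexible $(n,k)$ code has loss at most $650(1+\ln r)$ for every failed node and every bidirectional network.
\end{theorem}

The proof is in Appendix \ref{app:upper}, and the constant is not optimized. The protocol only forwards data and forms partial sums. The next theorem shows that other linear codes and more elaborate network coding cannot do much better.

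\begin{theorem}\label{thm:lower}
For every prime $p$ there are constants $c_p>0$ and $r_p$ with the following property. Let $r\ge r_p$ and $k\ge r\log_2r$. Let $\C$ be any linear $(n,k)$ MDS code over a finite field of characteristic $p$, with any share size $\ell$. Then there are a failed node and a bidirectional network without relays on which $\C$ has loss at least
\[
c_p\,\frac{\log r}{\log\log r}.
\]
\end{theorem}

The proof is in Appendix \ref{app:lower}. The placement of the nodes in this network depends on $\C$, as the opportunistic model permits. The theorem makes no claim about a code designed for one network known in advance. Since flexible codes exist in every characteristic, the two theorems combine as follows.

\begin{corollary}
Fix a characteristic and let $r\to\infty$ with $k\ge r\log_2r$. The smallest loss that a linear MDS code with linear repair can guarantee on all bidirectional networks is $(\log r)^{1-o(1)}$.
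\end{corollary}

Trees model hierarchies of racks and data centers. For them we find the sharp constant. A protocol on a tree is \emph{one-way} if it sends data only toward $o$.

\begin{theorem}\label{thm:tree}
A flexible code has loss at most $2$ on every tree. Conversely, let $k\ge r^{3/2}$ and let $\C$ be any $(n,k)$ MDS code, linear or not. For every failed node there is a tree on which every one-way protocol takes time at least $(2-3/\sqrt r)/F$. If $\C$ is linear, the same bound holds on this tree for all linear protocols.
\end{theorem}

The proof is in Appendix \ref{app:tree}.

\section{Mean Time to Data Loss}

We use the serial repair model of \cite{ATVC}, but allow the repair rate to depend on which nodes have failed. Each working node fails at rate $\lambda$. When the set $I$ of failed nodes has $1\le|I|\le r$, a prescribed member of $I$ is repaired over a network $\N_I$ in which the other members are isolated. The repair time is exponential with rate $\mu(I)$. Data is lost when $|I|=r+1$. Cut-set repair has $\mu(I)=F(\N_I)$, and exact repair has $\mu(I)=1/\tau(\C,\N_I)$.

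\begin{corollary}
Let $\C$ be flexible. Put $\gamma=650(1+\ln r)$ if the networks $\N_I$ are bidirectional, and $\gamma=2$ if they also have no cycles. Then
\[
\lim_{\lambda\to0}\frac{\mathrm{MTTDL}_{\rm exact}}{\mathrm{MTTDL}_{\text{\rm cut-set}}}\ge\gamma^{-r}.
\]
\end{corollary}

\begin{proof}
A cycle that starts with all nodes working, and ends on return to that state or at data loss, has mean length $(1+o(1))/(n\lambda)$. It begins with one failure. Loss then requires either $r$ further failures with no repair between them, or at least $r+1$ further failures. The second event has probability $O(\lambda^{r+1})$. Hence
\[
\frac1{\mathrm{MTTDL}}=(1+o(1))\,\lambda^{r+1}\sum_{(i_1,\dots,i_{r+1})}\ \prod_{a=1}^r\frac1{\mu(\{i_1,\dots,i_a\})},
\]
where the sum is over sequences of distinct nodes. A forest becomes a tree on adding edges of capacity zero. By Theorems \ref{thm:upper} and \ref{thm:tree}, exact repair multiplies each of the $r$ factors by at most $\gamma$.
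\end{proof}

The gain $r!$ found in \cite{ATVC} is $\exp(\Theta(r\log r))$. On any bidirectional network, the cost of making repair exact is at most $\exp(O(r\log\log r))$.

\section{A Network Example}

We modify the data center example of \cite{ATVC} so that nodes share links. A $(15,10)$ flexible code with $10$ Mb shares is spread over five sites, with three nodes at each. The site of the replacement node has one link to each other site. Three of these links carry $15$ Mbps and the fourth carries $3$ Mbps. Within a site, each node is joined to a switch at $150$ Mbps.

Here $r=5$ and $F=18$ Mbps, so the cut-set time is $5/9$ s. With one helper set and partial sums at the switches, the best choice omits the slow site and takes $2/3$ s. The procedure of Lemma \ref{lem:mix} below uses all $14$ helpers on $5/18$ of the stripes. On the other $13/18$ it uses the $11$ helpers outside the slow site. The slow link then carries $1/6$ of a share, and each other link between sites carries $8/9$. The repair takes $16/27$ s, which is $16/15$ times the cut-set time.

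\section{Conclusions}

One exact-repair MDS code serves all bidirectional networks within a factor $O(\log(n-k))$ of the cut-set bound, and all trees within a factor $2$. For long linear codes with linear repair in a fixed characteristic, the first factor is optimal up to a $\log\log$ term and the second is asymptotically optimal.

The $\log\log$ gap remains open. Theorem \ref{thm:lower} also leaves open nonlinear schemes and fields whose characteristic grows with $r$. On the practical side, the Ye--Barg code has exponential share size, and we have not considered the cost of computing the protocol.

\appendices

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Put $g(S)=\min\{f(S),F\}$. The minimum cut function $f$ is monotone and submodular, and so is its truncation $g$. Also $g(\emptyset)=0$, and $g(S)=F$ whenever $|S|\ge r$.

\subsection{Choosing the helpers}

The construction below is a variant, with a size constraint, of the density decomposition of a polymatroid \cite{Fujishige}.

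\begin{lemma}\label{lem:mix}
There is a random pair $(D,s)$, where $1\le s\le r$ and $D$ is a set of $k-1+s$ helpers, such that every set $S$ of helpers satisfies
\begin{equation}\label{eq:mix}
\E\min\{1,|S\cap D|/s\}\le2g(S)/F .
\end{equation}
\end{lemma}

\begin{proof}
Write $g(S\mid E)=g(S\cup E)-g(E)$. Start with $E_1=\emptyset$. While $s_i=r-|E_i|$ is positive, consider the nonempty sets of at most $s_i$ helpers outside $E_i$. Among them choose $S_i$ to minimize
\[
\pi_i=g(S_i\mid E_i)/|S_i|,
\]
and put $E_{i+1}=E_i\cup S_i$. The process stops after some number $m$ of steps, with $|E_{m+1}|=r$.

The set $S_i\cup S_{i+1}$ was a candidate at step $i$, and its ratio is a weighted average of $\pi_i$ and $\pi_{i+1}$. Hence $\pi_{i+1}\ge\pi_i$. With $\pi_0=0$, the numbers $w_i=\pi_i-\pi_{i-1}$ are nonnegative. Since $s_i=\sum_{l\ge i}|S_l|$,
\[
\sum_iw_is_i=\sum_l\pi_l|S_l|=g(E_{m+1})=F .
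\]
With probability $w_is_i/F$, take $s=s_i$ and let $D$ be the set of helpers outside $E_i$. It has $k-1+s_i$ elements. We must show that
\begin{equation}\label{eq:goal}
\sum_iw_i\min\{s_i,|S\setminus E_i|\}\le2g(S).
\end{equation}

If $|S|>r$, the left side is at most $F=g(S)$. Otherwise, let $t\le m$ be the largest index with $|S\cup E_t|\le r$. The terms with $i\le t$ add up to at most
\begin{align*}
\sum_{i\le t}w_i|S\setminus E_i|
&=\sum_{l<t}\pi_l|S\cap S_l|+\pi_t|S\setminus E_t|\\
&\le\sum_{l<t}g(S\cap S_l\mid E_l)+g(S\setminus E_t\mid E_t)\le g(S).
\end{align*}
The first inequality uses the minimality of each $\pi_l$ and the bound $|S\setminus E_t|\le s_t$. For the second, replace each conditioning set $E_l$ by $S\cap E_l$. By submodularity no term decreases, and the sum then telescopes.

If $t<m$, then $|S\cup E_{t+1}|>r$, and the remaining terms add up to at most
\[
\sum_{i>t}w_is_i\le\sum_{l>t}\pi_l|S_l|=F-g(E_{t+1})=g(S\mid E_{t+1})\le g(S).
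\]
This proves \eqref{eq:goal}.
\end{proof}

Delete the edges of capacity zero. A helper $j$ outside the component of $o$ has $g(\{j\})=0$, so by \eqref{eq:mix} it is never used. From now on we work in the component of $o$.

An \emph{aggregation tree} is a rooted tree with a map from its vertices to network vertices. The root maps to $o$, each helper has a designated preimage, and each tree edge maps to a network path between the images of its ends. For a tree edge $a$, let $S_a$ be the set of helpers whose designated preimages lie below $a$.

With helper set $D$, a flexible code expresses the lost share as $\sum_{j\in D}U_jy_j$. Here $y_j$ is the message of $\ell/s$ symbols from helper $j$, and $U_j$ is a fixed matrix. We use the intermediate processing of \cite{PB1}. If $|S_a\cap D|<s$, edge $a$ carries the messages $y_j$ for $j\in S_a\cap D$. Otherwise it carries the sum of the corresponding terms $U_jy_j$. The load is $\min\{1,|S_a\cap D|/s\}$ shares. When the stripes are divided according to Lemma \ref{lem:mix},
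\begin{equation}\label{eq:load}
\text{edge $a$ carries at most $2g(S_a)/F$ shares per stripe.}
\end{equation}
Irrational proportions are approximated by using many stripes.

\subsection{Choosing the routes}

\begin{lemma}\label{lem:light}
Give the network edges positive lengths, and let $\Vol=\sum_ec(e)\len(e)$. There is an aggregation tree with
\[
\sum_a\len(a)\,g(S_a)\le324(1+\ln r)\Vol,
\]
where $\len(a)$ is the length of the path of $a$.
\end{lemma}

\begin{proof}
Let $\dist$ be the shortest path distance. All tree edges will follow shortest paths. Let $R(v)$ be the least radius at which the closed ball around $v$ contains either $o$ or at least $r$ helpers. The function $R$ is $1$-Lipschitz, and it is positive except at $o$.

\emph{The backbone.} Scan the vertices in order of increasing $R$, starting with $o$. Make $v$ a \emph{hub} unless an earlier hub lies within distance $4R(v)$. Then every vertex $v$ has a hub within distance $4R(v)$, and distinct hubs satisfy
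\begin{equation}\label{eq:hubs}
\dist(z,z')>4\max\{R(z),R(z')\}.
\end{equation}
In particular, for a hub $z\ne o$, the ball of radius $R(z)$ misses $o$ and so contains $r$ helpers.

Join the hubs by a minimum spanning tree for $\dist$, rooted at $o$. Let $\kappa(\theta)$ be the number of components formed by joining hubs at distance at most $\theta$. By Kruskal's algorithm, the length of the spanning tree is $\Lambda=\int_0^\infty(\kappa(\theta)-1)\,d\theta$.

Regard each network edge as a segment of its length, and define $\varphi(y)=\min_z(\dist(y,z)-R(z))$ at every point $y$, where $z$ ranges over the hubs. Fix $\theta>0$. For each of the $\kappa(4\theta)$ components, take the union of the closed balls of radius $R(z)+\theta$ around its hubs. These unions cover the set $\{\varphi\le\theta\}$. They are pairwise disjoint, because \eqref{eq:hubs} and $\dist(z,z')>4\theta$ imply $\dist(z,z')>R(z)+R(z')+2\theta$.

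All but one of the unions miss $o$ and contain $r$ helpers. The edges leaving the vertex set of such a union have total capacity at least $F$. Each of these edges contains a boundary point of the union, and $\varphi=\theta$ at that point. Therefore
\[
\sum_ec(e)\,\#\{y\in e:\varphi(y)=\theta\}\ge F(\kappa(4\theta)-1).
\]
The function $\varphi$ is piecewise linear with slopes $\pm1$. Integrating over $\theta$ gives $\Vol\ge F\Lambda/4$. Since $g\le F$, the backbone contributes at most $4\Vol$.

\emph{The local trees.} Put the helpers in a uniformly random order. Independently, choose $\beta$ uniformly in $[0,1)$ and set $\Delta_i=2^{i+\beta}$ for $i\in\mathbb Z$. For $v\ne o$, define $m(v)$ by
\[
\Delta_{m(v)}\le R(v)/4<\Delta_{m(v)+1}.
\]
For $i\le m(v)$, let $z_i(v)$ be the first helper within distance $\Delta_i$ of $v$, or a blank if there is none. Two vertices $u,v\ne o$ lie in the same \emph{cluster of level $i$} if $m(u)=m(v)\ge i$ and $z_l(u)=z_l(v)$ for all $i\le l\le m(v)$.

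A cluster of level $i$ that contains a helper has diameter at most $2\Delta_i$. Keep these clusters, down to a level at which every helper forms a cluster by itself. These singletons are the designated preimages. Map each kept cluster to one of its vertices $v$. If its level $i$ is below $m(v)$, attach it to the cluster of level $i+1$ that contains it, at distance at most $4\Delta_i$. If $i=m(v)$, attach it to a hub at distance at most $4R(v)<32\Delta_i$. Together with the backbone, this is an aggregation tree.

If $a$ is the edge above a cluster $U$, then $S_a\subseteq U$ and $o\notin U$, so $g(S_a)\le c(\partial U)$. The local trees therefore contribute at most
\begin{equation}\label{eq:local}
32\sum_{(u,v):\,u\ne o}c(uv)\,Q(u,v).
\end{equation}
The sum is over both orientations of each edge, and $Q(u,v)$ is the sum of $\Delta_i$ over the levels $i\le m(u)$ at which the cluster of $u$ misses $v$. Note that $Q(u,v)\le2\Delta_{m(u)}\le R(u)/2$ always.

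Put $\delta=\dist(u,v)$. We claim that $\E\,Q(u,v)\le5(1+\ln r)\delta$. This is clear if $\delta\ge R(u)/2$, so assume $\delta<R(u)/2$. Then $v\ne o$, and
\[
\Pr[m(u)\ne m(v)]\le|\log_2R(u)-\log_2R(v)|\le\frac{2\delta}{R(u)\ln2}.
\]
This event contributes at most $\delta/\ln2$ to the expectation.

If $m(u)=m(v)$ and $Q(u,v)>0$, then $Q(u,v)\le2\Delta_i$ for the largest $i\le m(u)$ with $z_i(u)\ne z_i(v)$. List the helpers within distance $R(u)/4$ of $\{u,v\}$ as $j_1,j_2,\dots$, by increasing distance from $\{u,v\}$. They lie within $3R(u)/4$ of $u$, so there are fewer than $r$ of them. Let $j_b$ be the first, in the random order, of the helpers within $\Delta_i$ of $\{u,v\}$. Since $z_i(u)\ne z_i(v)$, it is within $\Delta_i$ of only one of $u$ and $v$. Thus $\Delta_i$ lies in the interval $I_b$ between $\dist(j_b,u)$ and $\dist(j_b,v)$, whose length is at most $\delta$. Also, $j_b$ precedes $j_1,\dots,j_{b-1}$ in the random order.

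For fixed $b$, this last event has probability $1/b$ and is independent of $\beta$. Moreover, $\E\sum_i\Delta_i\mathbf 1[\Delta_i\in I_b]=|I_b|/\ln2$. Hence
\[
\E\,Q(u,v)\le\frac{\delta}{\ln2}\Big(1+2\sum_{b<r}\frac1b\Big)\le5(1+\ln r)\delta .
\]
The expectation of \eqref{eq:local} is therefore at most $320(1+\ln r)\Vol$. Choose an outcome that meets this bound and add the backbone.
\end{proof}

\subsection{Completing the proof}

Associate with each aggregation tree the vector whose entry at a network edge $e$ is the sum of $g(S_a)$ over the tree edges $a$ whose paths use $e$. Let $\mathcal K$ be the closure of the set of vectors that dominate a convex combination of these vectors. Put $\gamma=324(1+\ln r)$.

Suppose that $\gamma c\notin\mathcal K$. Strict separation gives nonnegative lengths with $\inf_{y\in\mathcal K}\langle\len,y\rangle>\gamma\langle\len,c\rangle$. This inequality persists when a small positive constant is added to every length, which contradicts Lemma \ref{lem:light}.

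So for every $\varepsilon>0$, some finite mixture of trees has vector at most $(\gamma+\varepsilon)c$. Divide the stripes among these trees and apply \eqref{eq:load} to each. Edge $e$ then carries at most $2(\gamma+\varepsilon)c(e)/F$ shares per stripe. The loss is at most $2\gamma\le650(1+\ln r)$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Regard the code and the protocol as linear over $\F_p$, and extend scalars to $\F_q$, where $q=p^6$. Ranks and linear identities are unchanged.

\subsection{A cut-set bound with subspace labels}

A linear protocol can be run on arbitrary inputs, and its output has the form $\sum_jT_jX_j$. For subspaces $W,W'$ of a finite-dimensional space $A$, put
\[
\delta(W,W')=2\dim(W+W')-\dim W-\dim W'.
\]

\begin{lemma}\label{lem:label}
Assign a subspace $W_v\subseteq A$ to each vertex, with $W_o=0$. A linear protocol that takes time $\tau$ on shares of $\ell$ symbols satisfies
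\[
\dim\sum_jW_j\otimes\im T_j\le\tau\ell\sum_{uv}c(uv)\,\delta(W_u,W_v).
\]
\end{lemma}

\begin{proof}
Number the transmitted symbols in order, and let symbol $\sigma$ go from $u_\sigma$ to $v_\sigma$. Let $y_\sigma$ be the change in the output caused by adding $1$ to this symbol in transit. If $v_\sigma\ne o$, then $y_\sigma$ is a linear combination of the vectors $y_{\sigma'}$ of the later symbols sent by $v_\sigma$. Likewise, $\im T_j$ lies in the span of the vectors $y_\sigma$ with $u_\sigma=j$.

Put $Y_\sigma=\sum_{\sigma'\ge\sigma}W_{u_{\sigma'}}\otimes y_{\sigma'}$. The space in the lemma lies in $Y_1$. We also have $W_{v_\sigma}\otimes y_\sigma\subseteq Y_{\sigma+1}$, which is trivial when $v_\sigma=o$. Hence
\[
\dim Y_\sigma-\dim Y_{\sigma+1}\le\dim(W_{u_\sigma}+W_{v_\sigma})-\dim W_{v_\sigma}.
\]
Sum over $\sigma$, using that each direction of $uv$ carries at most $\tau\ell c(uv)$ symbols.
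\end{proof}

When $A$ has dimension one, a labeling is an ordinary cut. We now construct a graph in which all large sets have large cuts, although the labels of adjacent vertices are very close.

\subsection{The graph and its labels}

For every square $q$, Garcia and Stichtenoth \cite{GS} give a sequence of curves over $\F_q$ whose genera $g$ tend to infinity with bounded consecutive ratios, and which have at least $(\sqrt q-1-o(1))g$ rational points. Here $\sqrt q\ge8$. Take such a curve of large genus, a rational point $P_\infty$, and $L=5g$ other rational points.

By Riemann--Roch, the space $\mathcal L(2gP_\infty)$ has dimension $m=g+1$. Evaluating a basis at the $L$ points gives vectors $v_1,\dots,v_L\in\F_q^m$. They span $\F_q^m$, since a nonzero function in this space has at most $2g$ zeros. After reordering the points and changing the basis, we may assume that $v_1,\dots,v_m$ are the unit vectors. For any matrix $\Theta$, the numbers $v_i^{\mathsf T}\Theta v_i$ are values of one function in $\mathcal L(4gP_\infty)$. So either they all vanish, or at most $4L/5$ of them do.

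Let $\Gamma$ be the $\F_q$-span of the matrices $v_iv_i^{\mathsf T}$, and let $N=|\Gamma|$. Then $q^m\le N\le q^{5m}$. For distinct $x,y\in\Gamma$, put
\[
c(xy)=\Pr[\,y-x=a\,v_iv_i^{\mathsf T}\,],
\]
where $a\in\F_q$ and $i\in\{1,\dots,L\}$ are uniform and independent. These capacities are symmetric, and their total is at most $N/2$.

This is the usual Cayley expander of a code \cite{AR}. Each character of $\Gamma$ comes from a linear functional $x\mapsto\langle\Theta,x\rangle$. Its eigenvalue for the random walk with steps $a\,v_iv_i^{\mathsf T}$ is the fraction of indices $i$ with $v_i^{\mathsf T}\Theta v_i=0$. For a nontrivial character this is at most $4/5$. Therefore
\begin{equation}\label{eq:expand}
\sum_{x\in U,\ y\in\Gamma\setminus U}c(xy)\ge\frac{|U|}5\Big(1-\frac{|U|}N\Big)\qquad\text{for all }U\subseteq\Gamma.
\end{equation}

Let $h=\lceil\log_2m\rceil$ and $K=2^h$, so that $m\le K<2m$. Until the last step of the proof, assume that
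\begin{equation}\label{eq:params}
r=\lceil N/K\rceil\qquad\text{and}\qquad n\ge N+2r .
\end{equation}
Then $N\le Kr\le2N$. Join every $x\in\Gamma$ to $o$ by an edge of capacity $1/K$.

Let $G_x=\{(u,xu):u\in\F_q^m\}$ be the graph of the matrix $x$. The labels are the exterior powers
\[
W_x=\textstyle\bigwedge^hG_x\ \subseteq\ A=\bigwedge^h\F_q^{2m}.
\]
Each has dimension $w=\binom mh$. For large $m$,
\begin{equation}\label{eq:dimA}
\dim A=\binom{2m}h\le(1-h/m)^{-h}Kw\le2Kw .
\end{equation}
If $x$ and $y$ are adjacent, then $x-y$ has rank one, so $\dim(G_x\cap G_y)=m-1$. It follows that $\dim(W_x\cap W_y)\ge\binom{m-1}h=(1-h/m)w$, and so $\delta(W_x,W_y)\le2hw/m$. Counting the edges to $o$ as well,
\begin{equation}\label{eq:cost}
\sum_{uv}c(uv)\,\delta(W_u,W_v)\le\frac{Nhw}m+\frac{Nw}K\le\frac{(h+1)Krw}m .
\end{equation}

\subsection{Placing the nodes}

\begin{lemma}\label{lem:place}
There is an injective map $\nu:\Gamma\to\{r+1,\dots,n\}$ such that the subspace $Z=\sum_{x\in\Gamma}W_x\otimes V_{\nu(x)}$ of $A\otimes V$ has dimension at least $Krw\ell/12$.
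\end{lemma}

\begin{proof}
Let $J$ be any set of $r$ nodes and let $Y$ be any subspace of $A\otimes V$. We first show that, for independent uniform $x\in\Gamma$ and $j\in J$,
\begin{equation}\label{eq:spread}
\E\dim\big(Y\cap(W_x\otimes V_j)\big)\le\frac{\dim Y}{Kr}.
\end{equation}
The space $\Gamma$ contains all diagonal matrices. We may therefore write $x=x_0+\operatorname{diag}(\epsilon)$, where $x_0\in\Gamma$ and $\epsilon\in\{0,1\}^m$ are uniform and independent. Fix $x_0$. The $2m$ vectors
\[
b_{i,t}=(v_i,\;x_0v_i+tv_i),\qquad1\le i\le m,\quad t\in\{0,1\},
\]
form a basis of $\F_q^{2m}$, and the vectors $b_{i,\epsilon_i}$ span $G_x$. Use their wedge products as a basis of $A$, and use a basis of $V$ adapted to $V=\bigoplus_{j\in J}V_j$. In the product basis, $W_x\otimes V_j$ is a coordinate subspace. It contains any given basis vector with probability at most $2^{-h}/r$.

Choose $\dim Y$ coordinates onto which $Y$ projects injectively. The intersection of $Y$ with a coordinate subspace has dimension at most the number of chosen coordinates in that subspace. Taking expectations gives \eqref{eq:spread}.

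Now place nodes one at a time. Suppose that fewer than $N/3$ vertices are occupied, and let $Y$ be the sum of their spaces $W_x\otimes V_{\nu(x)}$. Then $\dim Y\le Krw\ell/3$. Let $J$ consist of $r$ unused nodes from $\{r+1,\dots,n\}$; these exist by \eqref{eq:params}. At least two thirds of the vertices are free. By \eqref{eq:spread}, some free vertex $x$ and some $j\in J$ give an intersection of dimension at most $w\ell/2$. Setting $\nu(x)=j$ increases $\dim Y$ by at least $w\ell/2$.

After $\lceil N/3\rceil$ steps the dimension is at least $Nw\ell/6\ge Krw\ell/12$. Fill the remaining vertices with unused nodes arbitrarily.
\end{proof}

\subsection{Choosing the failed node}

For $0\le t\le r$ let $V_{\le t}=V_1\oplus\dots\oplus V_t$, so that $V_{\le r}=V$. For $t\ge1$ put
\[
\zeta_t=\dim\big(Z\cap(A\otimes V_{\le t})\big)-\dim\big(Z\cap(A\otimes V_{\le t-1})\big).
\]
By Lemma \ref{lem:place}, these numbers add up to at least $Krw\ell/12$. By \eqref{eq:dimA}, each is at most $2Kw\ell$, so the last $\lfloor r/48\rfloor$ of them add up to at most $Krw\ell/24$. Hence there is an index $t$ with
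\begin{equation}\label{eq:t}
r-t+1\ge r/48\qquad\text{and}\qquad\zeta_t\ge Kw\ell/24 .
\end{equation}

Let node $t$ fail, and isolate nodes $1,\dots,t-1$. Put node $\nu(x)$ at the vertex $x$. Join every other helper to $o$ by an edge of capacity $r$. Give all vertices outside $\Gamma$ the label $0$, so that \eqref{eq:cost} still holds.

\emph{The cut-set bound.} Consider a cut that separates $r$ helpers from $o$. By \eqref{eq:t}, at least $r/48$ of these helpers are not isolated. If one of those lies outside $\Gamma$, the cut has capacity at least $r$. Otherwise the cut separates a set $U\subseteq\Gamma$ with $|U|\ge r/48$ from $o$ and from the rest of $\Gamma$. If $|U|\le N/2$, then \eqref{eq:expand} gives capacity at least $r/480$. If $|U|>N/2$, the edges to $o$ give capacity at least $N/(2K)\ge r/4$. Thus $F\ge r/480$.

\emph{The repair time.} A correct linear protocol satisfies $\sum_{j\ne t}T_jX_j-X_t=0$ whenever $\sum_jP_jX_j=0$. So there is a linear map $\Phi$ on $V$ with $\Phi P_j=T_j$ for $j\ne t$ and $\Phi P_t=-I$. Isolated nodes have $T_j=0$. The restriction of $\mathrm{id}\otimes\Phi$ to $A\otimes V_{\le t}$ therefore has kernel exactly $A\otimes V_{\le t-1}$, and
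\[
\dim\sum_xW_x\otimes\im T_{\nu(x)}=\dim(\mathrm{id}\otimes\Phi)(Z)\ge\zeta_t .
\]
Lemma \ref{lem:label}, \eqref{eq:cost} and \eqref{eq:t} now give $\tau\ge m/(24(h+1)r)$. If the protocol uses $b$ stripes, each $V_j$ is replaced by $V_j\otimes\F_q^b$. Both $\ell$ and $\zeta_t$ are then multiplied by $b$, so the same bound holds on the same network. The loss is at least
\begin{equation}\label{eq:final}
\frac m{11520\,(h+1)} .
\end{equation}

\emph{General parameters.} Given a large $r$, take the curve of largest genus with $q^{5m}\le r$. Since consecutive genera have bounded ratios, $m\ge c'_p\log r$ for some $c'_p>0$. Put $r_0=\lceil N/K\rceil\le r$. Then
\[
k\ge r\log_2r\ge(2m+1)r_0\ge N+r_0 .
\]
Isolate $r-r_0$ nodes. The others carry a $(k+r_0,k)$ MDS code that satisfies \eqref{eq:params}, and we apply the construction to it. The additional isolated nodes change neither $F$ nor the repair time. So \eqref{eq:final} holds, and it is at least $c_p\log r/\log\log r$. \qed

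\section{Proof of Theorem \ref{thm:tree}}\label{app:tree}

A tree network rooted at $o$ is itself an aggregation tree, and $g(S_a)\le c(a)$ for each edge $a$. The upper bound follows from \eqref{eq:load}.

The converse uses conditionally independent copies of a codeword, a device due to Zhang and Yeung \cite{ZY}. Let $X$ be a uniformly random codeword, and measure entropy in shares. Call the failed node $0$. Put $u=r-1$ and $m=\lfloor\sqrt u\rfloor$. Fix a set $B$ of $u$ helpers, and let $J$ be the set of the other $k$ helpers.

\begin{lemma}\label{lem:rack}
Let $\omega$ be independent of $X$, and let $Z$ be a function of $(X_B,\omega)$. Every set $P\subseteq J$ of $r$ nodes has a subset $S$ of size $u$ with
\[
I(Z;X_0\mid X_{J\setminus S},\omega)\le H(Z)/u .
\]
\end{lemma}

\begin{proof}
Let $Q=(X_0,X_{J\setminus P})$. Together, $Q$ and $X_B$ consist of $k$ distinct shares, so $I(Z;Q\mid\omega)=0$. Given $Q$ and $\omega$, any $u$ shares from $P$ are independent. Their conditional mutual informations with $Z$ therefore add up to at most $H(Z)$. So some $j\in P$ has $I(Z;X_j\mid Q,\omega)\le H(Z)/u$. For $S=P\setminus\{j\}$,
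\[
I(Z;X_0\mid X_{J\setminus S},\omega)\le I(Z;Q,X_j\mid\omega)\le H(Z)/u .\qedhere
\]
\end{proof}

Since $k\ge mr$, the set $J$ contains $m$ disjoint sets of size $r$. We choose subsets $S_1,\dots,S_m$ of size $u$ from them in turn. Once $S_i$ is chosen, let $\omega_i$ be uniform on $\Sigma^{J\setminus S_i}$ and independent of everything before it. Then $(X_B,\omega_i)$ specifies $k$ shares of a uniformly random codeword. Let $Y_i$ be share $0$ of that codeword.

To choose $S_i$, apply Lemma \ref{lem:rack} with $Z=(Y_1,\dots,Y_{i-1})$ and $\omega=(\omega_1,\dots,\omega_{i-1})$. By the MDS property, $Y_i$ is uniform given $\omega_1,\dots,\omega_i$. Hence
\[
H(Y_i\mid Y_1,\dots,Y_{i-1},\omega_1,\dots,\omega_i)\ge1-(i-1)/u .
\]
The later variables $\omega_l$ are independent of all of these. Summing over $i$ gives
\begin{equation}\label{eq:entropy}
H(Y_1,\dots,Y_m\mid\omega_1,\dots,\omega_m)\ge m-\frac{m(m-1)}{2u}\ge m-\frac12 .
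\end{equation}
Entropies add over stripes, so \eqref{eq:entropy} holds per stripe, with the same sets, for any number of stripes.

Call $B,S_1,\dots,S_m$ racks. In each rack, join one node to $o$ with capacity $1$, and join the other nodes to that node with capacity $2$. Join each remaining helper to $o$ with capacity $2$. No rack holds $r$ helpers, so $F\ge2$.

In a one-way protocol of time $\tau$, each rack $S$ sends $o$ a function $M_S$ of $X_S$ with entropy at most $\tau$. The lost share is determined by $M_B$, $M_{S_i}$ and $X_{J\setminus S_i}$. Thus $H(X_0\mid M_B,X_{J\setminus S_i})\le\tau$, or equivalently $H(Y_i\mid M_B,\omega_i)\le\tau$. The message $M_B$ is the same in all $m$ copies, since they have the same $X_B$. The left side of \eqref{eq:entropy} is therefore at most
\[
H(M_B)+\sum_{i=1}^mH(Y_i\mid M_B,\omega_i)\le(m+1)\tau .
\]
Since $m+1\ge\sqrt r$,
\[
F\tau\ge\frac{2m-1}{m+1}\ge2-\frac3{\sqrt r}.
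\]

Finally, consider a linear protocol that need not be one-way, and use the notation of Lemma \ref{lem:label}. By backward induction, the vector $y_\sigma$ of any symbol sent by a node of a rack $S$ lies in the span of the vectors of the symbols sent from $S$ to $o$. So $M_S=\sum_{j\in S}T_jX_j$ has entropy at most $\tau$. These sums and the shares outside the racks determine $X_0$, and the same argument applies. \qed

\end{document}
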